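\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\tau}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xm}[1]{x^{(m)}_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}

\title{Sharp Rates and Time-Uniform Heavy-Tailed Limits\\ for Chaotically Perturbed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

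\begin{document}
\maketitle

\begin{abstract}
Lim, Wan and \c{S}im\c{s}ekli proved that gradient descent with bounded chaotic perturbations converges weakly, as the step-size $1/m$ vanishes, to a Marcus stochastic differential equation (SDE) driven by an $\alpha$-stable process. Their theorem has no rate, is confined to a bounded time interval, and assumes bounded coefficients. We strengthen it in three ways. (i) Under weaker assumptions on the coefficients, we prove a pathwise rate of order $(\log m)^{-\alpha}$, and show that this order is optimal even for smooth bounded coefficients. (ii) For nondegenerate additive perturbations, we find the optimal Wasserstein rate. It is $m^{-\min\{(\alpha-1)^2,\,2-\alpha\}/\alpha}$, and its exponent changes form at the golden ratio. (iii) For Lipschitz drifts that are dissipative at large distances, which allows non-convex losses, the same rate holds uniformly over all iterations. A generalization bound for the iterates themselves follows.
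\end{abstract}

\section{Introduction}

A learning algorithm seeks a parameter $x\in\R^d$ with small population risk $\mathcal R(x)=\E_{z\sim\mathcal D}[\ell(x,z)]$. It has access only to an i.i.d.\ sample $S_n=\{z_1,\dots,z_n\}$ from $\mathcal D$, and so it works with the empirical risk
\[
\hat{\mathcal R}(x,S_n)=\frac1n\sum_{i=1}^n\ell(x,z_i).
\]
To study how chaos affects gradient descent on this objective, Lim, Wan and \c{S}im\c{s}ekli \cite{LWS} introduced \emph{multiscale perturbed gradient descent} (MPGD), in which every gradient step is perturbed by the bounded output of an intermittent map. Their main result \cite[Theorem 4.1]{LWS} states that, as the step-size $1/m$ tends to zero, the first $m$ iterates converge weakly to the solution of
\begin{equation}\label{eq:sde}
\ds X_t=a(X_t)\,\ds t+b(X_t)\diamond\ds L_t ,
\end{equation}
where $L$ is $\alpha$-stable, $\alpha\in(1,2)$, and $\diamond$ denotes Marcus integration. They then bound the generalization error of the SDE. To carry such a bound back to the algorithm, one has to know how close the two processes are, and for how long they stay close.

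The limit theorem of \cite{LWS} builds on \cite{GM13,CFKM,GM21}, and \cite{CKM} has since extended the theory to fast dynamics with non-Marcus limits. All these results are qualitative. Error rates for the underlying stable limit laws are raised as a question in \cite[Remark 2.6]{GM21}. Rates in deterministic homogenization are known when the limit is driven by Brownian motion \cite{AM}, but we know of no published rate for the slow variable in the stable case.

The closest quantitative results concern independent noise. For the Euler scheme with i.i.d.\ Pareto increments, additive isotropic noise and a dissipative $C^2$ drift, \cite{CDSX} obtained the optimal time-uniform Wasserstein rate $m^{-(2-\alpha)/\alpha}$; see \cite{DZ} for noise with independent components. For Wong--Zakai approximations of Marcus equations, \cite{KKP} proved a polynomial rate under moment conditions that are in general exponential, and so fail for stable noise. The perturbations of MPGD are bounded and have non-summable correlations. They resemble L\'evy walks, whose finite-time corrections were studied in the physics literature \cite{Mir}.

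In this paper we determine the speed of convergence for MPGD. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We prove the limit theorem with a pathwise rate $(\log m)^{-\alpha}$ (Theorem~\ref{thm:log}). The drift need only be Lipschitz, and the linear noise coefficient of MPGD is allowed. The rate is optimal, both under the hypotheses of \cite{LWS} and for MPGD itself (Proposition~\ref{prop:log}).
\item For nondegenerate additive perturbations we prove the Wasserstein rate $m^{-\rho}$, where
\begin{equation}\label{eq:rho}
\rho=\frac{\min\{(\alpha-1)^2,\ 2-\alpha\}}{\alpha}.
\end{equation}
The bound is uniform in time if the drift is dissipative at large distances (Theorem~\ref{thm:poly}). It is optimal for every $\alpha\in(1,2)$, with no logarithmic loss (Proposition~\ref{prop:poly}).
\item We deduce a generalization bound for the discrete iterates which does not depend on the number of iterations (Corollary~\ref{cor:gen}).
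\end{itemize}

\section{Preliminaries and Technical Background}\label{sec:prelim}

\textbf{Notation.} We write $\|\cdot\|_{\infty,I}$ for the supremum norm and $\|\cdot\|_{p,I}$ for the $p$-variation seminorm of a path on an interval $I$, and omit $I$ when it is the whole domain. $\cW_1(U,V)$ is the supremum of $|\E f(U)-\E f(V)|$ over $1$-Lipschitz $f$. Positive constants $c,C$ may change from line to line and never depend on $m$. The golden ratio is $\phi=(1+\sqrt5)/2$.

\textbf{Stable processes.} Let $\alpha\in(1,2)$, $\gamma=1/\alpha$, $\beta\in[-1,1]$ and $g_\alpha=\Gamma(1-\alpha)\cos(\pi\alpha/2)$. The $(\alpha,\beta)$-stable process is the centered L\'evy process with characteristic exponent $|\xi|^\alpha(1-i\beta\,\mathrm{sign}(\xi)\tan(\pi\alpha/2))$. Its L\'evy measure $\Pi$ gives mass $(1+\beta)z^{-\alpha}/(2g_\alpha)$ to $(z,\infty)$ and mass $(1-\beta)z^{-\alpha}/(2g_\alpha)$ to $(-\infty,-z)$, for $z>0$.

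\textbf{Marcus equations.} We use the pathwise definition of \cite{CFKM,LWS}. Fill each jump in the graph of $(L_t)_{t\le1}$ with a straight segment, and let $(\hat t,\hat L)$ be a continuous parametrization of the resulting curve by $[0,1]$. Filling the jumps does not change the $p$-variation, which is finite for $p>\alpha$. Let $\hat X$ solve the Young equation
\begin{equation}\label{eq:young}
\ds\hat X=a(\hat X)\,\ds\hat t+b(\hat X)\,\ds\hat L,\qquad \hat X_0=X_0 .
\end{equation}
The solution $X_t$ of \eqref{eq:sde} is the value of $\hat X$ at the last parameter where $\hat t=t$. For constant $b$ this is the usual solution.

\textbf{Perturbations generated by the Thaler map.} The Thaler map \cite{Tha} on $[0,1]$ is
\[
T(y)=\big(y^{1-\gamma}+(1+y)^{1-\gamma}-1\big)^{1/(1-\gamma)}\bmod 1 .
\]
It has two full increasing branches, separated by a point $y^*$. It preserves the probability measure $\nu$ with density $(1-\gamma)2^{\gamma-1}(y^{-\gamma}+(1+y)^{-\gamma})$. Put
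\[
Y=(y^*,1],\qquad \bt=\frac1{\nu(Y)}=\frac1{1-2^{\gamma-1}}>2,\qquad c_\alpha=\alpha^\alpha(1-\gamma)(\bt-1),\qquad v_0=\Big(\frac{\bt}{c_\alpha g_\alpha}\Big)^{\gamma}.
\]
In this notation the observable of \cite{GM21,LWS} is $v=v_0(1-\bt1_Y)$.

Draw $y_0\sim\nu$ and let $y_k=T^k y_0$. Let $s_0=0$, and let $s_1<s_2<\cdots$ be the times $k\ge1$ with $y_{k-1}\in Y$. We call $[s_n,s_{n+1})$ the $n$th \emph{excursion}, and write $\tau_n=s_{n+1}-s_n$. Let $\chi_0=1$, and let $\chi_1,\chi_2,\dots$ be i.i.d.\ signs with mean $\beta$, independent of $y_0$. The \emph{$(\alpha,\beta)$-perturbation} is the bounded sequence
\[
w_k=\chi_n\,v(y_k),\qquad s_n\le k<s_{n+1}.
\]

\begin{remark}
In \cite{GM21,LWS} the sign of an excursion is written as a running product of i.i.d.\ signs. For $\beta\in\{0,1\}$ this gives the same process as above. For $0<|\beta|<1$ the product becomes symmetric exponentially fast, so it does not produce skewness $\beta$. In that case the mixing estimate \eqref{eq:mix} below holds with symmetric signs, and hence so do Theorems~\ref{thm:log} and~\ref{thm:poly}, with skewness $0$ in the limit. For $\beta=-1$ the product alternates, and we do not treat that variant.
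\end{remark}

\section{The Fast-Slow System and MPGD}

Let $w^1,\dots,w^q$ be independent perturbations with parameters $(\alpha_i,\beta_i)$. We call them \emph{channels}. For a deterministic initial point $\xm0\in\R^d$, consider
\begin{equation}\label{eq:rec}
\xm{k+1}=\xm k+\frac1m\,a_m(\xm k)+\sum_{i=1}^q m^{-1/\alpha_i}\,b_{m,i}(\xm k)\,w^i_k .
\end{equation}
MPGD is the case $q=2d$ with $a_m=-\nabla\hat{\mathcal R}(\cdot,S_n)$, $b_{m,i}(x)=-\mu x^i\mathbf e_i$ and $b_{m,d+i}=\sigma\mathbf e_i$ for $i\le d$, where $(\mathbf e_i)$ is the standard basis.

We compare \eqref{eq:rec} with \eqref{eq:sde}, where $b$ has columns $b_1,\dots,b_q$, the components of $L$ are independent $(\alpha_i,\beta_i)$-stable processes, and $X_0$ is deterministic. The discrepancy in the data is measured by
\[
\delta_m=\frac1m+|\xm0-X_0|+\|a_m-a\|_\infty+\max_i\|b_{m,i}-b_i\|_\infty .
\]
Let $X^{(m)}$ and $W^{(m)}$ be the piecewise linear paths whose values at time $k/m$ are $\xm k$ and $(m^{-1/\alpha_i}\sum_{j<k}w^i_j)_{i\le q}$. Finally, $\alpha_{\min}$ and $\alpha_{\max}$ are the smallest and the largest $\alpha_i$.

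\section{Theoretical Analysis}

We treat general coefficients in Subsection~\ref{sub:log} and additive perturbations in Subsection~\ref{sub:poly}. Subsection~\ref{sub:gen} gives the application to generalization.

\subsection{The Optimal Rate in the Superdiffusive Limit}\label{sub:log}

\begin{ass}\label{ass:gen}
The fields $a$, $a_m$, $b_{m,i}$ are Lipschitz with a common constant $K$, and $\delta_m\to0$. Either all the $b_i$ are affine, or all are bounded and have bounded $\theta$-H\"older derivatives for some $\theta\in(\alpha_{\max}-1,1)$.
\end{ass}

This is weaker than \cite[Assumption 1]{LWS}. There the drift must be bounded with a H\"older derivative, the noise coefficient must be bounded, and the derivatives must converge in H\"older norm. Assumption~\ref{ass:gen} holds for MPGD whenever the loss has a Lipschitz gradient.

\begin{theorem}[Superdiffusive limit with a rate]\label{thm:log}
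Let Assumption~\ref{ass:gen} hold and let $p\in(\alpha_{\max},2)$. For all large $m$ there are a coupling of the channels with $L$ and a random continuous nondecreasing surjection $\hat t_m:[0,1]\to[0,1]$ such that
\begin{equation}\label{eq:main1}
\PP\Big(\|\hat t_m-\hat t\|_1+\|W^{(m)}\circ\hat t_m-\hat L\|_p+\|X^{(m)}\circ\hat t_m-\hat X\|_p>\delta_m^{\,c}\Big)\le C\big(\log(1/\delta_m)\big)^{-\alpha_{\min}} .
\end{equation}
In particular, $|\E f(\xm m)-\E f(X_1)|\le C(\log(1/\delta_m))^{-\alpha_{\min}}$ for all $1$-Lipschitz $f$ with $|f|\le1$.
\end{theorem}

The convergence in \cite{LWS} is closeness in $p$-variation after filling the jumps and changing time slightly, and \eqref{eq:main1} quantifies it. When the data do not depend on $m$ we have $\delta_m=1/m$. The resulting logarithmic rate cannot be improved.

\begin{proposition}[Optimality]\label{prop:log}
Let $\alpha\in(1,2)$ and $q=1$. In both examples below, $a_m=a=0$ and $\delta_m=1/m$.
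\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item For every $\beta$ there are a point $X_0\in\R^2$, a field $b$ and a function $f$, with $b$ and $f$ bounded together with all their derivatives, such that $|\E f(\xm m)-\E f(X_1)|\ge c(\log m)^{-\alpha}$ for large $m$.
\item For MPGD with $d=1$, zero loss, $\sigma=0$, $\mu>0$, $\beta<1$ and $X_0=1$, the same lower bound holds for some $1$-Lipschitz functions $f=f_m$ with $|f_m|\le1$.
\end{enumerate}
\end{proposition}

The mechanism in (a) is the following. A jump of size $z$ can amplify the discretization error by a factor $e^{z}$, and a jump of order $\log m$ has probability of order $(\log m)^{-\alpha}$. A polynomial rate therefore requires some structure in $b$.

\subsection{Additive Perturbations: A Sharp Rate, Uniformly in Time}\label{sub:poly}

\begin{ass}\label{ass:add}
All the $\alpha_i$ equal $\alpha$. The $b_{m,i}=b_i$ are constant vectors that span $\R^d$. The drift $a$ is $K$-Lipschitz, $a_m$ is measurable, and $\delta_m\le1$.
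\end{ass}

\begin{ass}\label{ass:diss}
There are $\lambda,R>0$ such that $\langle a(x)-a(y),x-y\rangle\le-\lambda|x-y|^2$ whenever $|x-y|\ge R$.
\end{ass}

Assumption~\ref{ass:add} covers MPGD with $\mu=0$, $\sigma\ne0$ and arbitrary skewness. Assumption~\ref{ass:diss} imposes no convexity at distances below $R$.

\begin{theorem}[Time-uniform superdiffusive limit]\label{thm:poly}
Let Assumption~\ref{ass:add} hold and let $\rho$ be given by \eqref{eq:rho}. For every $t_*<\infty$ and all large $m$,
\[
\max_{k\le t_*m}\cW_1\big(\xm k,X_{k/m}\big)\le C_{t_*}\,(m^{-\rho}+\delta_m).
\]
If Assumption~\ref{ass:diss} also holds, then for all large $m$,
\[
\sup_{k\ge0}\cW_1\big(\xm k,X_{k/m}\big)\le C\,(m^{-\rho}+\delta_m).
\]
In this case $\cW_1(\xm k,X_\infty)\le C(m^{-\rho}+\delta_m+e^{-ck/m})$, where $X_\infty$ has the stationary law of \eqref{eq:sde}. The constants, and the threshold for $m$, depend on $a$ and $X_0$ only through $K,\lambda,R$ and upper bounds for $|a(0)|$ and $|X_0|$.
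\end{theorem}

\begin{proposition}[Optimality]\label{prop:poly}
Let Assumption~\ref{ass:add} hold and let $m$ be large.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item For every drift, $\cW_1(\xm k,X_{k/m})\ge c\,m^{-(\alpha-1)^2/\alpha}$ for $m\le k\le t_*m$. Under Assumption~\ref{ass:diss} this holds for all $k\ge m$.
\item Let $\alpha>\phi$, $d=q=1$, $\beta=0$, $b=1$, $a_m(x)=a(x)=-x$ and $\xm0=X_0=0$. Then $|\E\cos\xm m-\E\cos X_1|\ge c\,m^{-(2-\alpha)/\alpha}$.
\end{enumerate}
\end{proposition}

We have $(\alpha-1)^2\le2-\alpha$ exactly when $\alpha\le\phi$, so $m^{-\rho}$ is optimal for every $\alpha$. For $\alpha\ge\phi$, the chaotic perturbations achieve the same order as the independent Pareto noise of \cite{CDSX}. For $\alpha<\phi$ they are slower for every drift, because bounded perturbations cannot produce a displacement beyond order $m^{1-1/\alpha}$ in unit time. The largest exponent is $\rho=\sqrt5-2$, attained at $\alpha=\phi$.

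\begin{remark}
The proof allows any error term of size at most $\delta_m/m$ in step $k$ that is determined by the perturbations up to that step. This covers some multiplicative noise. Let $d=q=1$, let the data be independent of $m$, and let $a,b$ be bounded and satisfy Assumption~\ref{ass:gen}, with $\inf b>0$. As in \cite{GM13}, the bi-Lipschitz change of variable $x\mapsto\int_0^x\ds y/b(y)$ makes the noise additive, with an error $O(m^{-2/\alpha})$ per step. So the rate $m^{-\rho}$ holds on bounded time intervals.
\end{remark}

\subsection{Generalization Properties of the Iterates}\label{sub:gen}

Theorem~\ref{thm:poly} also controls changes of the drift, so it yields algorithmic stability \cite{BE}. Wasserstein stability was used in this way for heavy-tailed SDEs in \cite{RZGS}.

\begin{corollary}[Generalization bound]\label{cor:gen}
Suppose that $\mathcal R$ is finite and that each $\ell(\cdot,z)$ is $G$-Lipschitz with a $K$-Lipschitz gradient. Run MPGD from a fixed point, with $\mu=0$, $\sigma\neq0$ and index $\alpha$, on $\hat{\mathcal R}(x,S_n)+\lambda|x|^2$, where $\lambda>0$. Then for all large $m$ and $n$, with $C$ independent of both,
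\[
\sup_{k\ge0}\Big|\E\big[\hat{\mathcal R}(\xm k,S_n)-\mathcal R(\xm k)\big]\Big|\le C\big(n^{-1}+m^{-\rho}\big).
\]
\end{corollary}

\begin{proof}
For every sample, the drift satisfies Assumption~\ref{ass:diss} with $R=2G/\lambda$. Replacing $z_i$ by an independent copy changes the drift by at most $2G/n$. Apply Theorem~\ref{thm:poly} to both runs, with the same SDE. Given the data, their $k$th iterates are within $C(n^{-1}+m^{-\rho})$ in $\cW_1$. The expectation in the statement is the average over $i$ of the expected difference of $\ell(\cdot,z_i)$ between the two runs.
\end{proof}

\section{Conclusion}

The superdiffusive limit of MPGD is approached at a logarithmic rate in general. For nondegenerate additive perturbations it is approached at the rate $m^{-\rho}$, uniformly in time when the drift is dissipative. Both orders are optimal. Our results concern the Thaler perturbations of \cite[Theorem 4.1]{LWS}, and not the abstract fast dynamics in the appendix of that paper, whose hypotheses are purely qualitative. We have not tracked the dependence of the constants on $d$, and we leave open the long-time behavior when $\mu>0$.

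\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Overview}

\textbf{Organization.} Section~\ref{app:exc} contains the estimates on excursions. Theorem~\ref{thm:log} is proved in Section~\ref{app:log}, Theorem~\ref{thm:poly} in Section~\ref{app:poly}, and the lower bounds in Section~\ref{app:lower}.

\textbf{Cited results.} We use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=0pt]
\item Let $\tau$ be the first return time to $Y$, $F=T^\tau$ and $\nu_Y=\nu(\cdot\,|Y)$. Then $F$ is a full-branch Gibbs--Markov map preserving $\nu_Y$ \cite{Tha,GM21}. Hence it is exponentially $\psi$-mixing \cite{Aar,AD}: if $A$ is determined by $\tau,\dots,\tau\circ F^{n-1}$, $B$ is measurable and $j\ge0$, then
\[
|\nu_Y(A\cap F^{-n-j}B)-\nu_Y(A)\nu_Y(B)|\le Ce^{-cj}\nu_Y(A)\nu_Y(B).
\]
\item If $1<p<2$ and $M$ is a discrete-time or purely discontinuous martingale, then $\E\|M\|_p^p\le C_p\,\E\sum|\Delta M|^p$ \cite{Lep,PX}.
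\item If $\theta\le1$ and $p<1+\theta$, then $\|\int G\,\ds Z\|_{p,I}\le C(\|G\|_{\infty,I}+\|G\|_{p/\theta,I})\|Z\|_{p,I}$ for continuous paths $G,Z$ \cite[Theorem 6.8]{FV}.
\item An $(\alpha,\beta)$-stable density and its first two derivatives are $O((1+|z|)^{-1-\alpha})$ \cite{Zol}.
\item A real L\'evy process of unbounded variation stays in any given neighborhood of $0$ up to time $1$ with positive probability; see \cite[Section 1]{AuD}.
\end{enumerate}

\section{Additional Technical Background: Excursions}\label{app:exc}

Fix one channel. Let $\pi$ be the law of a pair $(\tau,\chi)$, where $\tau$ is the return time under $\nu_Y$ and $\chi$ is an independent sign with mean $\beta$. Put $V=v_0\chi(\tau-\bt)$. Kac's formula gives $\E\tau=\bt$, so $\E V=0$. The sum of $w_k$ over the $n$th excursion is $V_n=v_0\chi_n(\tau_n-\bt)$. Let $\cG_n=\sigma((\tau_j,\chi_j):j<n)$.

\begin{lemma}\label{lem:thaler}
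We have $\PP(\tau=j)\le Cj^{-1-\alpha}$, $\PP(s_1>j)\le Cj^{1-\alpha}$, and
\begin{equation}\label{eq:tail}
\PP(\tau>z)=c_\alpha z^{-\alpha}\big(1+O(z^{-1}\log(1+z))\big),\qquad z\ge1 .
\end{equation}
For $n\ge1$, $j\ge0$ and every possible value $e$ of $(\tau,\chi)$,
\begin{equation}\label{eq:mix}
\big|\PP\big((\tau_{n+j},\chi_{n+j})=e\mid\cG_n\big)-\pi(e)\big|\le C\exp(-cj)\,\pi(e).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_0=1$, and let $\xi_n$ be the preimage of $\xi_{n-1}$ under the left branch. The formulas for $T$ and $\nu$ give, for $n\ge1$,
\begin{equation}\label{eq:exact}
\PP(\tau>n)=(\bt-1)\big((1+\xi_n)^{1-\gamma}-1\big)=(\bt-1)\big(\xi_{n-1}^{1-\gamma}-\xi_n^{1-\gamma}\big).
\end{equation}
Put $u_n=\xi_n^{-\gamma}\ge1$ and $h_n=((1+\xi_n)^{1-\gamma}-1)\xi_n^{\gamma-1}$, so that $u_{n-1}=u_n(1+h_n)^{-\gamma/(1-\gamma)}$. By concavity,
\[
\frac{1-\gamma}{u_n}\ge h_n\ge\frac{(1-\gamma)\xi_n^\gamma}{(1+\xi_n)^\gamma}\ge\frac{1-\gamma}{u_n+1}.
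\]
Thus $u_n-u_{n-1}=\gamma+O(1/u_n)$. Since $\gamma/(1-\gamma)\ge1$, Bernoulli's inequality also gives
\begin{equation}\label{eq:ustep}
u_n-u_{n-1}\ge\frac{\gamma u_n}{u_n+1+\gamma}.
\end{equation}
So $u_n$ grows at least linearly, and therefore $u_n=\gamma n+O(\log(1+n))$. With \eqref{eq:exact} this proves \eqref{eq:tail}. It also gives $\PP(\tau=j)\le C(\xi_{j-1}-\xi_j)\le Cj^{-1-\alpha}$.

Next, $\nu=\bt^{-1}\sum_{i\ge1}T^i_*(\nu_Y|_{\{\tau\ge i\}})$. Hence $\PP(s_1=j)=\PP(\tau\ge j)/\bt$. Moreover, given $s_1=j$, the sequence $(\tau_n)_{n\ge1}$ has the law of $(\tau\circ F^n)_{n\ge1}$ under $\nu_Y(\cdot\,|\tau\ge j)$. The remaining claims follow from this and (F1).
\end{proof}

We use Gordin's martingale-coboundary decomposition \cite{Gor}. For a $\pi$-integrable function $H$ and $n\ge1$, let
\[
U_n(H)=\sum_e H(e)\sum_{j\ge0}\Big(\PP\big((\tau_{n+j},\chi_{n+j})=e\mid\cG_n\big)-\pi(e)\Big).
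\]
This is linear in $H$, and
\begin{equation}\label{eq:gordin}
|U_n(H)|\le C\pi|H|,\qquad \E\big[H(\tau_n,\chi_n)-\pi H+U_{n+1}(H)-U_n(H)\mid\cG_n\big]=0 .
\end{equation}

For a time window $[s,s+j)$, let $n(s)$ be the first $n\ge1$ with $s_n\ge s$. This is a $(\cG_n)$-stopping time. The excursions cut by the ends of the window are accounted for by
\[
\Gamma_{s,j}=\min\{j,s_{n(s)}-s\}+\sum_{n\ge1}\tau_n1_{\{s\le s_n<s+j<s_{n+1}\}} .
\]

\begin{lemma}\label{lem:sums}
Let $n_0\ge1$ be a stopping time, let $\pi H=0$, and put $S_N=\sum_{n=n_0}^{n_0+N-1}H(\tau_n,\chi_n)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item For $1<p<2$, $\E\|S\|_{p,[0,N]}^p\le CN\pi|H|^p$.
\item If $|H|\le C\tau$, then $\PP(\max_{i\le N}|S_i|>M)\le CNM^{-\alpha}$.
\item For all $s\ge0$ and $j\ge1$, $\E\Gamma_{s,j}\le Cj^{2-\alpha}$.
\item For all $s\ge0$, $j\ge1$ and $1\le p<\alpha$,
\[
\E\max_{i\le j}\Big|\sum_{k=s}^{s+i-1}w_k\Big|^p\le Cj^{\gamma p},\qquad
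\E\Big|\E\Big[\sum_{k=s}^{s+j-1}w_k\,\Big|\,w_0,\dots,w_{s-1}\Big]\Big|\le Cj^{2-\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:gordin}, $S$ is a martingale plus a sequence bounded by $C\pi|H|$. Apply (F2) to the martingale. The bounded sequence has $p$-variation at most $CN^{1/p}\pi|H|$.

(b) We may assume that $NM^{-\alpha}$ is small. Replace $H$ by $H1_{\{\tau\le M\}}-\pi(H1_{\{\tau\le M\}})$. Outside an event of probability $CNM^{-\alpha}$, this changes the sums by at most $CNM^{1-\alpha}\le M/2$. Now use (a) with $p\in(\alpha,2)$ and Markov's inequality.

(c) Summing over the possible starting times of the excursion that contains $s$, we get
\[
\PP(s_{n(s)}-s>i)\le\PP(s_1>i)+C\sum_{l\ge1}\PP(\tau>l+i)\le C(1+i)^{1-\alpha}.
\]
So the first term of $\Gamma_{s,j}$ has mean at most $Cj^{2-\alpha}$. The second has mean at most $C\sum_{l\le j}\E[\tau;\tau>l]\le Cj^{2-\alpha}$.

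(d) Take $n_0=n(s)$ and $H=V$. The maximum is at most
\[
C\min\{j,s_{n_0}-s\}+\max_{i\le j}|S_i|+C\max_{n_0\le n<n_0+j}\tau_n .
\]
The first term has $p$th moment at most $Cj^{p+1-\alpha}\le Cj^{\gamma p}$. The other two exceed $M$ with probability at most $CjM^{-\alpha}$. This proves the first bound. For the second, the sum over the window differs from $\sum_{n\ge n_0}V_n1_{\{s_n<s+j\}}$ by at most $C\Gamma_{s,j}$. By \eqref{eq:gordin} and optional stopping, the latter sum has bounded conditional mean given $\cG_{n_0}$. Finally, $w_0,\dots,w_{s-1}$ are $\cG_{n_0}$-measurable.
\end{proof}

Let $\bar\Pi(z)=\Pi((z,\infty))$ for $z>0$ and $\bar\Pi(z)=-\Pi((-\infty,z))$ for $z<0$. For $\varphi:\R\to\R$ with bounded continuous first and second derivatives, the stable generator is
\[
\cL\varphi(0)=\int_\R(\varphi'(z)-\varphi'(0))\,\bar\Pi(z)\,\ds z .
\]
Suppose that $|\varphi''|\le1$ and $|\varphi'(z)|\le\min\{1,A+B|z|\}$. Then $|\varphi'(z)-\varphi'(0)|\le2\min\{|z|,A,1\}+2\min\{B|z|,1\}$, and so
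\begin{equation}\label{eq:interp}
|\cL\varphi(0)|\le C\big(\min\{1,A\}^{2-\alpha}+B^{\alpha-1}\big).
\end{equation}

\begin{lemma}\label{lem:gen}
For $\varphi$ with bounded continuous first and second derivatives, the quantity $\E\varphi(\eps V)-\varphi(0)-\bt\eps^\alpha\cL\varphi(0)$ is at most $C\eps^2\|\varphi''\|_\infty$ in absolute value. As $\eps\to0$ it equals $\frac12\Sigma\varphi''(0)\eps^2+o(\eps^2)$, where
\[
\Sigma=2v_0^2\int_0^\infty z\big(\PP(|\tau-\bt|>z)-c_\alpha z^{-\alpha}\big)\,\ds z .
\]
\end{lemma}

\begin{proof}
Let $\bar F$ be the signed tail of $V$, defined in the same way as $\bar\Pi$. Since $\E V=0$, the quantity equals $\eps\int(\varphi'(\eps z)-\varphi'(0))(\bar F-\bt\bar\Pi)(z)\,\ds z$. By \eqref{eq:tail} and the choice of $v_0$, we have $\int|z|\,|\bar F-\bt\bar\Pi|\,\ds z<\infty$. Both claims follow, the second by dominated convergence.
\end{proof}

\section{General Coefficients: Proof of Theorem~\ref{thm:log}}\label{app:log}

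We first couple the drivers. Any polynomial rate is enough here, and we do not optimize it.

\begin{lemma}\label{lem:couple}
Let $p\in(\alpha_{\max},2)$. For large $m$ there are a coupling and a time change $\hat t_m$ such that, with probability at least $1-Cm^{-c}$,
\[
\|\hat t_m-\hat t\|_1+\|W^{(m)}\circ\hat t_m-\hat L\|_p\le Cm^{-c}.
\]
\end{lemma}

\begin{proof}
For a given channel we drop the index and write $\eps=m^{-1/\alpha}$. Let $\eta$ be a negative power of $m$ such that $\eps^{\alpha-1}\le\eta^{100}$ for all channels, and let $h=1/\lceil\eta^{-10}\rceil$. Give excursion $n\ge1$ the mark $z_n=\eps v_0\chi_n\tau_n$. Call the excursion \emph{big} if $|z_n|>\eta$, and call a jump of $L$ big if its size exceeds $\eta$. By \eqref{eq:tail},
\begin{equation}\label{eq:marks}
\PP(\eps v_0\tau>z)=\frac{\bt}{m}\,\Pi(|\cdot|>z)\,\big(1+O(\eps^{1/2})\big),\qquad z\ge\eta .
\end{equation}
So a big mark $z$ and a big jump $\Delta$ can be coupled by quantiles, with equal signs, so that $|z-\Delta|\le C\eps^{1/2}|\Delta|$.

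\emph{Step 1: matching.} For $1\le l\le1/h$, let block $l$ consist of the indices $n$ with $\bt n/m\in((l-1)h,lh]$. Condition on the excursions before the block. By \eqref{eq:mix}, the expected number of its big marks in a set $A$ is $hm/\bt+O(1)$ times the $\pi$-probability of a big mark in $A$. The expected number of pairs of big marks is at most $Ch^2\eta^{-4}$. Hence the conditional law of the list of big marks is within $Ch^2\eta^{-4}$, in total variation, of the following law: one big mark with probability $h\Pi(|\cdot|>\eta)$, and none otherwise. The analogous statement holds for the big jumps of $L$ in $((l-1)h,lh]$.

Coupling block by block, we match all big marks with big jumps, outside an event of probability $Ch\eta^{-4}$. We then sample the rest of $L$ from its conditional law. This is done independently for the different channels.

With probability at least $1-C\eta$, the matching succeeds and the following hold.
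\begin{itemize}[leftmargin=*,itemsep=0pt]
\item There are at most $\eta^{-3}$ big jumps in all channels together, each of size at most $\eta^{-1}$. Their times are more than $10h$ away from each other and from $0$ and $1$.
\item In each channel, $\eps s_1\le\eta$ and $\max_{n\le m+1}|s_n-\bt n|\le hm$, and no excursion with $m<\bt n\le(1+h)m$ is big.
\end{itemize}
The first item holds because big jumps arrive at rate at most $C\eta^{-2}$. The second follows from Lemmas~\ref{lem:thaler} and~\ref{lem:sums}(b). We work on this event, and set $\hat t_m=\hat t$ outside it.

\emph{Step 2: the time change.} Every big excursion that starts before step $m$ is matched with a jump. Its rescaled interval $[s_n/m,s_{n+1}/m]$ lies within $3h$ of the jump time. So these intervals are disjoint, and are ordered like the jumps. While $\hat L$ traverses a big jump, let $\hat t_m$ traverse the matched interval proportionally. Between big jumps, let $\hat t_m$ be affine in $\hat t$. Then $\|\hat t_m-\hat t\|_1\le C\eta^{-3}h\le C\eta^7$.

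Let $d_\eta=\int_{|z|>\eta}z\,\Pi(\ds z)$, so $|d_\eta|\le C\eta^{-1}$. In each coordinate, write
\[
\hat L=\hat L^{\rm big}-d_\eta\hat t+\hat L^{\rm small},\qquad W^{(m)}_t=W^{\rm big}_t-d_\eta t+W^{\rm small}_t .
\]
Here $\hat L^{\rm big}$ follows the big jumps. The path $W^{\rm big}$ changes linearly by $z_n$ on each big excursion and is constant elsewhere. By construction,
\[
\|W^{\rm big}\circ\hat t_m-\hat L^{\rm big}\|_1+|d_\eta|\,\|\hat t_m-\hat t\|_1\le C\eta^{-4}\eps^{1/2}+C\eta^6 .
\]

\emph{Step 3: the small parts.} By (F2), $\E\|\hat L^{\rm small}\|_p^p\le C\eta^{p-\alpha}$. Every excursion that starts before step $m$ has length at most $\tau_*=2/(\eta\eps v_0)$. For such an excursion with $n\ge1$, the increment of $W^{\rm small}$ is $H(\tau_n,\chi_n)$ and its total variation is at most $\tilde H(\tau_n)$, where
\begin{align*}
H&=\eps V-\eps v_0\chi\tau1_{\{\eps v_0\tau>\eta\}}+d_\eta\min\{\tau,\tau_*\}/m,\\
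\tilde H&=C\big(\eps\tau1_{\{\eps v_0\tau\le\eta\}}+\eps+\eta^{-1}\min\{\tau,\tau_*\}/m\big)\ge|H| .
\end{align*}
By \eqref{eq:tail} and \eqref{eq:marks},
\[
m|\pi H|\le C\eta^{-1}(\eps^{1/2}+\tau_*^{1-\alpha})\le C\eta,\qquad
m\,\pi(\tilde H^p)\le C\big(\eta^{p-\alpha}+\eps^{p-\alpha}+\eta^{\alpha-2p}(m\eps)^{-p}\big)\le C\eta^{p-\alpha}.
\]
Split $W^{\rm small}$ into the step function that agrees with it at the times $s_n/m$, and a remainder that vanishes at these times. The initial excursion contributes $O(\eta)$, so
\[
\|W^{\rm small}\|_p\le C\eta+\Big\|\sum_{1\le n\le\,\cdot}\big(H(\tau_n,\chi_n)-\pi H\big)\Big\|_{p,[0,m]}+C\Big(\sum_{n=1}^m\tilde H(\tau_n)^p\Big)^{1/p}.
\]
By Lemma~\ref{lem:sums}(a), the right side has $p$th moment at most $C\eta^{p-\alpha}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
In the affine case fix any $\theta\in(\alpha_{\max}-1,1)$. Since $\|\cdot\|_p$ decreases with $p$, we may assume $p<1+\theta$. We use the coupling of Lemma~\ref{lem:couple} and write $\tilde X=X^{(m)}\circ\hat t_m$ and $\tilde L=W^{(m)}\circ\hat t_m$.

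\emph{Step 1: a partition.} We use a greedy partition in the spirit of \cite{CLL}. Let $c_0>0$ be a small constant, chosen below. Let $N$ be the least number of intervals $I$ in a partition of $[0,1]$ with $\|\hat t\|_{1,I}+\|\hat L\|_{p,I}\le c_0$ for each $I$. We claim that
\begin{equation}\label{eq:N}
\PP(N>M)\le CM^{-\alpha_{\min}} .
\end{equation}
Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the infimum of the $t>\sigma_j$ with $t-\sigma_j+\|L\|_{p,[\sigma_j,t]}>c_0$. The gaps $\sigma_{j+1}-\sigma_j$ are i.i.d.\ and positive, so the number $J$ of times $\sigma_j\le1$ has all moments. Cutting the jump at each $\sigma_j$ into pieces of length at most $c_0$ gives
\[
N\le C\Big(J+\sum_{t\le1}|\Delta L_t|1_{\{|\Delta L_t|>1\}}\Big).
\]
The sum is compound Poisson with jump tail $O(M^{-\alpha_{\min}})$, and \eqref{eq:N} follows.

From now on we work on the event of Lemma~\ref{lem:couple}. For large $m$, each interval also satisfies $\|\hat t_m\|_{1,I}+\|\tilde L\|_{p,I}\le2c_0$. Refine the partition to at most $3N$ intervals, on each of which $\hat t$ and $\hat t_m$ increase by at most $1/N$.

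\emph{Step 2: a priori bounds.} Let $b_m$ have columns $b_{m,i}$. In one step $X^{(m)}$ moves by at most $Cm^{-1/\alpha_{\max}}(1+|\xm k|)$. Hence
\[
\ds\tilde X=a_m(\tilde X)\,\ds\hat t_m+b_m(\tilde X)\,\ds\tilde L+\ds\mathcal E_0,\qquad |\ds\mathcal E_0|\le Cm^{1-2/\alpha_{\max}}(1+|\tilde X|)\,\ds\hat t_m .
\]
On an interval $I$ of the partition with left endpoint $u$, (F3) gives $\|\tilde X\|_{p,I}\le Cc_0(1+|\tilde X_u|+\|\tilde X\|_{p,I})$. For small $c_0$ we obtain $\|\tilde X\|_{p,I}\le1+|\tilde X_u|$, and so
\begin{equation}\label{eq:apriori}
\|\tilde X\|_\infty+\|\tilde X\|_p\le e^{CN}.
\end{equation}
If $b$ is bounded, the same argument gives $\|\tilde X\|_{p,I}\le1+C\|\hat t_m\|_{1,I}(1+|\tilde X_u|)$. The discrete Gronwall inequality then yields $\|\tilde X\|_\infty\le CN$, and hence $\|\tilde X\|_{p,I}\le C_1$, with $C_1$ independent of $c_0$. All these bounds hold for $\hat X$ as well.

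\emph{Step 3: stability.} We have $\ds\tilde X=a(\tilde X)\,\ds\hat t+b(\tilde X)\,\ds\hat L+\ds\mathcal E$, where
\[
\ds\mathcal E=\ds\mathcal E_0+(a_m-a)(\tilde X)\,\ds\hat t_m+a(\tilde X)\,\ds(\hat t_m-\hat t)+(b_m-b)(\tilde X)\,\ds\tilde L+b(\tilde X)\,\ds(\tilde L-\hat L).
\]
The function $b_m-b$ is Lipschitz and bounded by $C\delta_m$, so it is $\theta$-H\"older with constant $C\delta_m^{1-\theta}$. Since $\delta_m\ge1/m$, (F3), \eqref{eq:apriori} and Lemma~\ref{lem:couple} give $\|\mathcal E\|_p\le e^{CN}\delta_m^c$.

Let $D=\tilde X-\hat X$, and let $[\nabla b]_\theta$ be the H\"older constant of $\nabla b$. Writing $b(\tilde X)-b(\hat X)=\int_0^1\nabla b(\hat X+sD)D\,\ds s$, we get
\[
\|b(\tilde X)-b(\hat X)\|_{p/\theta,I}\le C\|D\|_{p,I}+C[\nabla b]_\theta\big(\|\tilde X\|_{p,I}+\|\hat X\|_{p,I}\big)^\theta\|D\|_{\infty,I}.
\]
The last term vanishes if $b$ is affine, and is at most $C\|D\|_{\infty,I}$ if $b$ is bounded. By (F3),
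\[
\|D\|_{p,I}\le Cc_0\big(|D_u|+\|D\|_{p,I}\big)+\|\mathcal E\|_p .
\]
Choose $c_0$ with $Cc_0\le1/2$ and iterate over the partition. This gives $\|D\|_\infty+\|D\|_p\le e^{CN}\delta_m^c$. (The same estimates give uniqueness for \eqref{eq:young}, and existence by smoothing $a$ and localizing.)

For a small enough constant $c'$, the right side is at most $\delta_m^{c/2}$ on the event $N\le c'\log(1/\delta_m)$. So \eqref{eq:main1} follows from \eqref{eq:N}. The last claim of the theorem follows because $D_1=\xm m-X_1$.
\end{proof}

\section{Additive Perturbations: Proof of Theorem~\ref{thm:poly}}\label{app:poly}

As in \cite{CDSX}, we telescope along the semigroup $P_t$ of \eqref{eq:sde}. A single step of \eqref{eq:rec} is not close to a step of the SDE, so we compare whole excursions instead.

Write $x_k=\xm k$, $\delta=\delta_m$ and $\eps=m^{-\gamma}$, and put
\[
r=m\eps^2+\eps m^{2-\alpha}=\eps^{2-\alpha}+\eps^{(\alpha-1)^2}\le2m^{-\rho}.
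\]
The recursion is $x_{k+1}=x_k+a(x_k)/m+\eps\sum_ib_iw_k^i+e_k$, with $|e_k|\le\delta/m$. Throughout, either $k\le t_*m$ or Assumption~\ref{ass:diss} holds.

Mollifying $a$ preserves $K,\lambda,R$, and changes $\delta$ and each $X_t$ by arbitrarily little. So we may assume that $a$ and all test functions are smooth, with bounded derivatives of every positive order. Then $P_tf$ has the same property, locally uniformly in $t$. No constant below depends on the higher derivatives.

\subsection{Bounds on the iterates and the semigroup}

\begin{lemma}\label{lem:moment}
For large $m$ we have $|x_k|\le C_0m\eps$, $|x_{k+1}-x_k|\le C\eps$ and $\E|x_k|\le C$.
\end{lemma}

\begin{proof}
The second bound follows from the first. For $k\le t_*m$, the first and third follow from Gronwall's inequality, the boundedness of the perturbations and Lemma~\ref{lem:sums}(d).

Under Assumption~\ref{ass:diss}, for large $m$ and all $x$,
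\[
|x+a(x)/m|\le(1-\lambda/(2m))|x|+C/m .
\]
This gives the first bound. For the third, let $O_0=0$ and $O_{k+1}=(1-1/m)O_k+\eps\sum_ib_iw_k^i$. Then $O_k$ is the average of $\eps\sum_ib_i\sum_{(k-J)_+\le l<k}w^i_l$ over a geometric variable $J\ge1$ with mean $m$. By Lemma~\ref{lem:sums}(d), $\E|O_k|\le C\eps\E J^\gamma\le C$. Finally,
\[
|x_{k+1}-O_{k+1}|\le(1-\lambda/(2m))|x_k-O_k|+C(1+|O_k|)/m . \qedhere
\]
\end{proof}

Fix $\kappa\in(0,\alpha-1)$ such that $\gamma':=\gamma(1+\kappa)>\alpha-1$. Note that $\gamma<\gamma'<1$. Let $\|f\|_*=\|\nabla f\|_\infty+\|\nabla^2f\|_\infty+[\nabla^2f]_\kappa$. Let $\cL_if(x)$ be the generator of the $i$th stable process applied to $z\mapsto f(x+zb_i)$ at $0$. The generator of $P_t$ is $\mathcal A=a\cdot\nabla+\sum_i\cL_i$.

\begin{lemma}\label{lem:semi}
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item If $f$ is $1$-Lipschitz and $0<t\le2$, then $\|\nabla^2P_tf\|_\infty\le Ct^{-\gamma}$ and $\|P_tf\|_*\le Ct^{-\gamma'}$.
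\item If $f$ is $1$-Lipschitz, then $\|\nabla P_tf\|_\infty\le e^{Kt}$. Under Assumption~\ref{ass:diss}, $\|\nabla P_tf\|_\infty\le Ce^{-ct}$.
\item If $\|f\|_*\le1$ and $0\le h\le1$, then
\[
|P_hf-f|(x)\le Ch(1+|x|),\qquad |\nabla P_hf-\nabla f|(x)\le C(h^{\gamma'}+h|x|).
\]
If moreover $|x|\le C_0m\eps$, then $|P_{1/m}f-f-\mathcal Af/m|(x)\le C\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $e^{Kt}$ follows from Gronwall's inequality.

(a) Let $p_s(z)=s^{-d\gamma}p_1(s^{-\gamma}z)$ be the density of $bL_s$. Choose $d$ linearly independent columns of $b$. By (F4), and since the other components of $L_1$ are integrable, $\int(1+|z|)|\nabla^jp_1|\,\ds z<\infty$ for $j=1,2$. Hence, for $s\le2$ and $|y|\le1$,
\[
\int|\nabla p_s|\le Cs^{-\gamma},\qquad\int|z||\nabla p_s|\le C,\qquad\int(1+|z|)\,|\nabla p_s(z-y)-\nabla p_s(z)|\,\ds z\le C|y|^\kappa s^{-\gamma'}.
\]
We freeze the drift along its flow, as in \cite{CMP}. Let $\dot\psi=a(\psi)$ with $\psi_0=x$. It\^o's formula for $P_{t-s}f(\psi_s+y+bL_s)$ gives
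\[
P_tf(x+y)=\int f(\psi_t+z)\,p_t(z-y)\,\ds z+\int_0^t\!\!\int h_s(z)\,p_s(z-y)\,\ds z\,\ds s,
\]
where $h_s(z)=(a(\psi_s+z)-a(\psi_s))\cdot\nabla P_{t-s}f(\psi_s+z)$. With $M_j(t)=\|\nabla^jP_tf\|_\infty$,
\[
|h_s(z)|\le K|z|M_1(t-s),\qquad|\nabla h_s(z)|\le KM_1(t-s)+K|z|M_2(t-s).
\]
Differentiate once or twice in $y$ at $y=0$, putting exactly one derivative on the density. We obtain
\[
M_1(t)\le Ct^{-\gamma}\|f\|_\infty+C\int_0^tM_1,\qquad M_2(t)\le Ct^{-\gamma}\|\nabla f\|_\infty+C\int_0^tM_2 .
\]
Gronwall's inequality gives $M_2(t)\le Ct^{-\gamma}\|\nabla f\|_\infty$. It also gives, for bounded $f$,
\begin{equation}\label{eq:feller}
\|\nabla P_1f\|_\infty\le C\|f\|_\infty .
\end{equation}
For $1$-Lipschitz $f$ and $|y|\le1$, the same formula gives
\[
|\nabla^2P_tf(x+y)-\nabla^2P_tf(x)|\le C|y|^\kappa\Big(t^{-\gamma'}+\int_0^ts^{-\gamma'}(t-s)^{-\gamma}\,\ds s\Big)\le C|y|^\kappa t^{-\gamma'} .
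\]
For $|y|>1$ we use the bound on $M_2$.

(b) We use a Harris-type argument \cite{HM}. Let $\mathrm{TV}_t(x,y)\in[0,1]$ and $\cW_{1,t}(x,y)$ be the total variation and Wasserstein distances between $P_t(x,\cdot)$ and $P_t(y,\cdot)$. Put $R_1=e^{2\lambda}R$. Driving two solutions by the same noise shows that $\cW_{1,2}(x,y)\le e^{-2\lambda}|x-y|$ when $|x-y|\ge R_1$.

Now let $|x-y|\le R_1$, and let $\psi$ be as above. The path $\psi_s+(1-s)(y-x)$ goes from $y$ to $\psi_1$. It solves the equation in which $bL$ is replaced by a path $g$ with $g_0=0$ and Lipschitz constant at most $(1+K)R_1$. Such paths $g$ form a compact set. Approximate them by piecewise linear paths, and apply (F5) to each $L^i$ minus a linear function on each piece. This shows that, for each $\eta>0$, $\PP(\|bL-g\|_{\infty,[0,1]}<\eta)$ is bounded below uniformly in $g$.

Consequently, independent solutions started at $x$ and $y$ are within $2e^K\eta$ of each other at time $1$, with probability bounded below. Taking $\eta$ small and using \eqref{eq:feller}, we get $\mathrm{TV}_2(x,y)\le1-2c_1$ for some $c_1>0$.

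Consider the metric $\mathsf d(x,y)=1_{\{x\ne y\}}+c_2|x-y|$, where $c_2=c_1e^{-2K}/R_1$. Its transport distance is $\mathrm{TV}+c_2\cW_1$, because common mass can be left in place. The transport distance between $P_2(x,\cdot)$ and $P_2(y,\cdot)$ is thus at most $1-c_1$ if $|x-y|\le R_1$, and at most $1+c_2e^{-2\lambda}|x-y|$ otherwise. So $P_2$ is a strict contraction for this distance. By \eqref{eq:feller}, the distance at time $1$ is at most $C|x-y|$. Hence $\cW_{1,t}(x,y)\le Ce^{-ct}|x-y|$.

(c) Let $X$ start at $x$, so that $\E|X_s-x|\le C(s^\gamma+s|x|)$ for $s\le1$. The first bound follows from Dynkin's formula.

For the second, the derivative of $X_h$ in $x$ is $I+O(h)$, and $\E|X_h-x-bL_h|\le Ch(1+|x|)$. Since $L_h$ is centered, $|\E\nabla f(x+bL_h)-\nabla f(x)|\le C\E|L_h|^{1+\kappa}\le Ch^{\gamma'}$.

For the third, take $h=1/m$. Then $h|a(x)|\le C\eps$ and $\E|X_h-x-ha(x)-bL_h|\le Ch\eps$. Hence
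\[
P_hf(x)=\E f(x+bL_h)+ha(x)\cdot\nabla f(x)+O(\eps^2).
\]
By \eqref{eq:interp}, each $\cL_if$ is $(2-\alpha)$-H\"older. Dynkin's formula then gives $\E f(x+bL_h)=f(x)+h\sum_i\cL_if(x)+O(h\eps^{2-\alpha})$, and $h\eps^{2-\alpha}=\eps^2$.
\end{proof}

\subsection{The error over a window}

Fix $k_*\ge1$ and a $1$-Lipschitz $f$. Put $f_k=P_{(k_*-k-1)/m}f$ for $-1\le k<k_*$. Then
\begin{equation}\label{eq:telescope}
\E f(x_{k_*})-P_{k_*/m}f(x_0)=\sum_{k=0}^{k_*-1}\E\big[f_k(x_{k+1})-f_{k-1}(x_k)\big].
\end{equation}

\begin{lemma}\label{lem:window}
Let $I=[k_0,k_0+N)\subset[0,k_*)$ with $1\le N\le m$. Suppose that $\|f_k\|_*\le\Lambda$ and $\eps\|\nabla f_k\|_\infty+\|\nabla^2f_k\|_\infty/m\le\Lambda_0$ for $k\in I$. Then
\[
\Big|\sum_{k\in I}\E\big[f_k(x_{k+1})-f_{k-1}(x_k)\big]\Big|\le C\Lambda_0N^{2-\alpha}+C\Lambda\frac Nm(r+\delta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one channel.} By Taylor's formula and Lemmas~\ref{lem:moment} and~\ref{lem:semi}(c),
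\[
f_k(x_{k+1})-f_{k-1}(x_k)=\sum_i\Big(\eps w^i_k\,b_i\cdot\nabla f_k(x_k)-\frac1m\cL_if_k(x_k)\Big)+O\big(\Lambda(\eps^2+\delta/m)\big).
\]
Fix $i$, and call the $i$th summand $A_k$. Write $w_k=w^i_k$ and $g_k=b_i\cdot\nabla f_k$. All excursions below belong to channel $i$. Let $\mathcal H_n$ be generated by $\cG_n$ and all the other channels. By independence, \eqref{eq:mix} and \eqref{eq:gordin} hold conditionally on $\mathcal H_n$, and in \eqref{eq:gordin} the function $H$ may be $\mathcal H_n$-measurable. Note that $s_n$ and $x_{s_n}$ are $\mathcal H_n$-measurable.

For $k\in I$ define the random function
\[
\Phi_k(\tau,\chi)=f_k(x_k+\eps Vb_i)-f_k(x_k)-\frac\tau m\cL_if_k(x_k).
\]
We have $|A_k|\le C\Lambda_0$ and $|\Phi_k|\le C\Lambda_0\tau$. Therefore
\begin{equation}\label{eq:split}
\sum_{k\in I}A_k=\sum_{\substack{n\ge1\\ [s_n,s_{n+1})\subset I}}\Big(\sum_{k=s_n}^{s_{n+1}-1}A_k-\Phi_{s_n}(\tau_n,\chi_n)\Big)+\sum_{\substack{n\ge1\\ s_n\in I}}\Phi_{s_n}(\tau_n,\chi_n)+O(\Lambda_0\Gamma_{k_0,N}).
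\end{equation}
The last term has mean $O(\Lambda_0N^{2-\alpha})$ by Lemma~\ref{lem:sums}(c).

\emph{Step 2: the first sum in \eqref{eq:split}.} Fix $[s,s+j)\subset I$, and let $B$ be the event that this interval is an excursion with index $n\ge1$. For $s\le k\le s+j$, let
\[
Z_k=\eps\sum_{i'\ne i}b_{i'}\sum_{l=s}^{k-1}w^{i'}_l,\qquad Z^*=\max_{s\le k\le s+j}|Z_k|,\qquad D=1+|x_s|+\eps j+Z^* .
\]
By Lemma~\ref{lem:sums}(d), $\E(Z^*)^{1+\kappa}\le C(j/m)^{\gamma'}$. By Lemma~\ref{lem:moment}, $\E D\le C(1+\eps j)$. By \eqref{eq:mix}, for every function $G\ge0$,
\begin{equation}\label{eq:palm}
\E[G(x_s,Z^*);B]\le Cj^{-1-\alpha}\,\E G(x_s,Z^*).
\end{equation}
We use three auxiliary paths, all equal to $x_s$ at time $s$:
\[
x'_k=x_k-Z_k,\qquad x''_{k+1}=x''_k+\frac{a(x''_k)}m+\eps w_kb_i,\qquad\bar x_{k+1}=\bar x_k+\eps w_kb_i .
\]
Since $j\le m$, Gronwall's inequality shows that these paths and $x_k$ are bounded by $CD$, and that
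\[
|x'_k-x''_k|\le C\frac jm(1+Z^*),\qquad x'_{k+1}=x'_k+\eps w_kb_i+O(D/m),\qquad|x'_k-\bar x_k|\le C\frac{jD}m .
\]
On $B$, the summand in \eqref{eq:split} equals $E_1+E_2+E_3$, where, with sums over $s\le k<s+j$,
\begin{align*}
E_1&=\sum\eps w_k\big(g_k(x_k)-g_k(x'_k)\big),\\
E_2&=\sum\eps w_kg_k(x'_k)-\big(f_s(\bar x_{s+j})-f_s(x_s)\big),\\
E_3&=\frac1m\sum\big(\cL_if_s(x_s)-\cL_if_k(x_k)\big).
\end{align*}

\emph{The term $E_1$.} We have
\[
g_k(x_k)-g_k(x'_k)=\nabla g_k(x''_k)\cdot Z_k+O\big(\Lambda Z^*(Z^*+j/m)^\kappa\big).
\]
The variable $1_Bw_k\nabla g_k(x''_k)$ is determined by channel $i$ and by the other channels before time $s$. Inside the expectation we may therefore replace $Z_k$ by its conditional mean given the other channels before time $s$. This conditional mean is independent of $B$, and its $L^1$ norm is at most $C\eps j^{2-\alpha}$ by Lemma~\ref{lem:sums}(d). Using \eqref{eq:palm} for the remainder,
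\begin{equation}\label{eq:E1}
|\E[E_1;B]|\le C\Lambda j^{-1-\alpha}\,\eps j\big(\eps j^{2-\alpha}+(j/m)^{\gamma'}\big).
\end{equation}

\emph{The term $E_2$.} Suppose first that $\eps j\le1$. Since $f_s=P_{(k-s)/m}f_k$, Lemma~\ref{lem:semi}(c) gives
\[
|g_k(x'_k)-g_s(\bar x_k)|\le C\Lambda\big((j/m)^{\gamma'}+jD/m\big).
\]
Also, by Taylor's formula, $\sum\eps w_kg_s(\bar x_k)=f_s(\bar x_{s+j})-f_s(x_s)+O(\Lambda j\eps^2)$.

If $\eps j>1$, we compare values instead of gradients. We have
\[
\eps w_kg_k(x'_k)=f_k(x'_{k+1})-f_k(x'_k)+O\big(\Lambda(\eps^2+D/m)\big).
\]
By Lemma~\ref{lem:semi}(c), consecutive functions $f_k$ differ by $O(\Lambda D/m)$ at the points involved. So the sum telescopes, and $|E_2|\le C\Lambda(j\eps^2+jD/m)$. In both cases,
\[
|E_2|\le C\Lambda\big(j\eps^2+\eps j(j/m)^{\gamma'}+\min\{1,\eps j\}\,jD/m\big).
\]
Now use \eqref{eq:palm}, the inequality $\min\{1,\eps j\}(1+\eps j)\le2\eps j$, and $j/m\le(j/m)^{\gamma'}$. They show that $\E[|E_2|;B]$ is also bounded by the right side of \eqref{eq:E1}.

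\emph{The term $E_3$.} Put $\Delta=\eps j+Z^*+jD/m$, so that $\E\Delta\le C\eps j$. We have $|x_k-x_s|\le C\Delta$ and $(j/m)^{\gamma'}\le\eps j$. By Lemma~\ref{lem:semi}(c),
\[
|g_k(x_k+zb_i)-g_s(x_s+zb_i)|\le C\Lambda\min\{1,\Delta+j|z|/m\}.
\]
By \eqref{eq:interp}, \eqref{eq:palm} and Jensen's inequality,
\[
\E[|E_3|;B]\le C\Lambda j^{-1-\alpha}\,\frac jm\big(\min\{1,\eps j\}^{2-\alpha}+(j/m)^{\alpha-1}\big).
\]

We now sum over $s\in I$ and $j\le m$. The mean of the first sum in \eqref{eq:split} is, in absolute value, at most $C\Lambda N/m$ times
\[
m\eps^2\sum_{j\le m}j^{2-2\alpha}+m\eps\sum_{j\le m}j^{-\alpha}(j/m)^{\gamma'}+\sum_{j\le m}j^{-\alpha}\min\{1,\eps j\}^{2-\alpha}+m^{1-\alpha}\sum_{j\le m}j^{-1}.
\]
The second term is $O(\eps m^{2-\alpha})$, because $\gamma'>\alpha-1$. The fourth is $O(\eps^{\alpha-1})$. If $\alpha>3/2$, the first and third are $O(\eps^{2-\alpha})$. If $\alpha\le3/2$, the first is $O((\eps m^{2-\alpha})^2\log m)$ and the third is $O(\eps^{\alpha-1}\log m)$. Since $\alpha-1>(\alpha-1)^2$, all four terms are $O(r)$.

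\emph{Step 3: the second sum in \eqref{eq:split}.} Lemma~\ref{lem:gen} and $\E\tau=\bt$ give $|\pi\Phi_k|\le C\Lambda\eps^2$. If $k,k+1\in I$, then Lemmas~\ref{lem:moment} and~\ref{lem:semi}(c) give
\[
|g_{k+1}(x_{k+1}+zb_i)-g_k(x_k+zb_i)|\le C\Lambda\min\{1,\eps+|z|/m\}.
\]
Integrate this from $0$ to $\eps V$ and use $\E[|V|\min\{1,t|V|\}]\le Ct^{\alpha-1}$. For the generator term use \eqref{eq:interp}. The result is
\[
\pi|\Phi_{k+1}-\Phi_k|\le C\Lambda(\eps^2+m^{-\alpha})\le C\Lambda r/m .
\]
For $n\ge1$ let $H_n=\Phi_{s_n}$ if $s_n\in I$, and $H_n=0$ otherwise. Let $H_0=0$. At most $N$ of the $H_n$ are nonzero, and $H_n=0$ for $n\ge k_*$. By \eqref{eq:gordin} and summation by parts,
\[
\E\sum_{n\ge1}H_n(\tau_n,\chi_n)=\E\sum_{n\ge1}\pi H_n+\E\sum_{n\ge1}U_n(H_n-H_{n-1}).
\]
The first term is $O(\Lambda N\eps^2)$. The second is $O(\Lambda_0+\Lambda Nr/m)$, because
\[
\sum_{n\ge1}\pi|H_n-H_{n-1}|\le2\max_{k\in I}\pi|\Phi_k|+\sum_{k,k+1\in I}\pi|\Phi_{k+1}-\Phi_k| . \qedhere
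\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

The term $k=k_*-1$ of \eqref{eq:telescope} is $O(\eps)$, since both processes move by $O(\eps)$ in mean during one step.

For each $l\ge0$ with $2^l\le m$, apply Lemma~\ref{lem:window} to $[k_*-2^{l+1},k_*-2^l)\cap[0,\infty)$, if this is nonempty. By Lemma~\ref{lem:semi} we may take $\Lambda=C(2^l/m)^{-\gamma'}$ and $\Lambda_0=C(\eps+m^{\gamma-1}2^{-l\gamma})$. Since $\alpha+\gamma>2$ and $\gamma'<1$, these windows contribute at most
\[
C\sum_{2^l\le m}\Big(\eps2^{l(2-\alpha)}+m^{\gamma-1}2^{l(2-\alpha-\gamma)}+(2^l/m)^{1-\gamma'}(r+\delta)\Big)\le C\big(\eps m^{2-\alpha}+\eps^{\alpha-1}+r+\delta\big)\le C(r+\delta).
\]

Going backwards, cut the remaining indices into windows of length $m$, the last possibly shorter. On the $l$th of these, $f_k=P_1P_tf$ with $l-1\le t\le l+1$. By Lemma~\ref{lem:semi}, we may take $\Lambda_0=C\eps\Lambda$ with $\Lambda=Ce^{Kl}$ in general, and with $\Lambda=Ce^{-cl}$ under Assumption~\ref{ass:diss}. This window contributes at most $C\Lambda(r+\delta)$. In the first case there are at most $t_*$ windows, and in the second the series converges.

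Finally, $|P_{k_*/m}f(x_0)-P_{k_*/m}f(X_0)|\le C\delta$ by Lemma~\ref{lem:semi}(b). Taking the supremum over $f$ proves both displayed bounds of the theorem. Under Assumption~\ref{ass:diss}, Lemma~\ref{lem:semi}(b) also gives $\cW_1(X_t,X_{t+s})\le Ce^{-ct}\E|X_s-X_0|\le Ce^{-ct}$ for $s\le1$. So the law of $X_t$ converges exponentially fast in $\cW_1$ to the stationary law. \qed

\section{Optimality: Proofs of Propositions~\ref{prop:log} and~\ref{prop:poly}}\label{app:lower}

As before, $\eps=m^{-\gamma}$ and $x_k=\xm k$.

\subsection{Proof of Proposition~\ref{prop:log}}

(a) We may assume $\beta>-1$, since otherwise we replace $b$ by $-b$. Let $h(s)=\sqrt{1+s^2}$ and $X_0=(0,1)$. For $x=(x^1,x^2)$ put
\[
D(x)=h(x^1)-x^2,\qquad b(x)=\big(1,\ h'(x^1)-\tanh D(x)\big),\qquad f(x)=\tanh^2D(x).
\]
By the chain rule for Young integrals, $\hat X=(\hat L,h(\hat L))$. Hence $f(X_1)=0$.

Let $D_k=D(x_k)$. Since $|w_0|\ge v_0$, we have $D_1\ge c\eps^2$. By convexity of $h$,
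\[
D_{k+1}\ge D_k+\eps w_k\tanh D_k .
\]
For $D>0$, the function $z\mapsto\log\sinh(D+z\tanh D)$ has derivative $1$ at $z=0$, and second derivative at least $-4$ on $[-1/2,1/2]$. So for large $m$ we have $D_k>0$ for all $k\ge1$, and
\[
\log\sinh D_m\ge\log(c\eps^2)+W^{(m)}_1-C .
\]
In particular, $D_m\ge1$ whenever $W^{(m)}_1\ge3\log m$. By Lemma~\ref{lem:couple}, this event has probability at least $\PP(L_1\ge4\log m)-Cm^{-c}\ge c(\log m)^{-\alpha}$.

(b) Here $X_1=e^{-\mu L_1}$, which has density at most $C/x$ at $x>0$. The $w_k$ take at most four values. So $x_m=\prod_{k<m}(1-\mu\eps w_k)$ lies in a deterministic set $A_m$ of at most $(m+1)^4$ points. For $f_m=\min\{1,\mathrm{dist}(\cdot,A_m)\}$ we have $f_m(x_m)=0$, while
\[
\E f_m(X_1)\ge\PP(X_1>m^5)-C(m+1)^4m^{-5}\ge c(\log m)^{-\alpha}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:poly}(a)}

Let $X$ and the flow $\psi$ of $a$ start at the same arbitrary point. By Gronwall's inequality,
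\[
|X_h-\psi_h-bL_h|\le(e^{Kh}-1)\sup_{s\le h}|bL_s| .
\]
For $h\le1$ we have $\PP(|bL_h|>4z)\ge chz^{-\alpha}$ when $z\ge1$, and $\PP(\sup_{s\le h}|bL_s|>z)\le Chz^{-\alpha}$ when $z>0$. Fix $h$ small enough. Then, for all large $z$,
\[
\PP(|X_h-\psi_h|>3z)\ge cz^{-\alpha},\qquad\PP(|X_h-\psi_h|\le z)\ge1/2 .
\]
Use the first bound if $|\psi_h|\le2z$, and the second otherwise. We get $\PP(|X_h|>z)\ge cz^{-\alpha}$, uniformly in the starting point. By the Markov property, the same bound holds for $X_t$ with $t\ge1$.

The $1$-Lipschitz function $(|x|-C_0m\eps)_+$ vanishes at $x_k$ by Lemma~\ref{lem:moment}. Taking $z=2C_0m\eps$ shows that its mean at $X_{k/m}$ is at least $c(m\eps)^{1-\alpha}=cm^{-(\alpha-1)^2/\alpha}$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}(b)}

We first show that the second-order coefficient in Lemma~\ref{lem:gen} does not vanish.

\begin{lemma}\label{lem:sigma}
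If $\alpha\ge\phi$, then $\Sigma\le-v_0^2(\bt-1)(\bt-2)<0$.
\end{lemma}

\begin{proof}
Let $Q(s)=\E(\tau-s)_+$. It is linear between integers, and \eqref{eq:exact} gives $Q(n+1)=(\bt-1)u_n^{1-\alpha}$ for $n\ge0$. Since $\E(s-\tau)_+=Q(s)-(\bt-s)$, we have, as $N\to\infty$,
\[
\int_0^N\E(|\tau-\bt|-s)_+\,\ds s=\int_1^{N+\bt}Q-\frac{(\bt-1)^2}2=(\bt-1)\Big(1-\frac\bt2+\sum_{n=1}^Nu_n^{1-\alpha}\Big)+o(1).
\]
By Fubini's theorem,
\[
\frac{\Sigma}{2v_0^2}=\int_0^\infty\Big(\E(|\tau-\bt|-s)_+-\frac{c_\alpha s^{1-\alpha}}{\alpha-1}\Big)\ds s .
\]
Since $c_\alpha/(\alpha-1)=(\bt-1)\gamma^{1-\alpha}$, it follows that
\[
\frac{\Sigma}{2v_0^2(\bt-1)}=1-\frac\bt2+\lim_{N\to\infty}\Big(\sum_{n=1}^Nu_n^{1-\alpha}-\frac{\alpha(\gamma N)^{2-\alpha}}{2-\alpha}\Big).
\]
By \eqref{eq:ustep},
\[
u_n^{1-\alpha}\le\alpha\int_{u_{n-1}}^{u_n}\big(u^{1-\alpha}+(1+\gamma)u^{-\alpha}\big)\,\ds u .
\]
As $u_0=1$ and $u_N=\gamma N+O(\log N)$, the limit is at most $\alpha\big(\frac{1+\gamma}{\alpha-1}-\frac1{2-\alpha}\big)$. This is nonpositive when $\alpha^2\ge\alpha+1$.
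\end{proof}

In the example, $x_m=\eps\sum_{k<m}(1-1/m)^{m-1-k}w_k$ and $\E\cos X_1=\exp(-\int_0^1e^{-\alpha s}\ds s)$. Put
\[
N=\lfloor m/\bt\rfloor,\qquad\omega_n=e^{\bt n/m-1},\qquad\zeta_n=1-\cos(\eps\omega_nV_n),\qquad M=m^{2/(1+\alpha)} .
\]
Then $M/m=m^{-(\alpha-1)/(\alpha+1)}$, which is $o(m\eps^2)$ because $\alpha>\phi$.

\emph{Step 1: a deterministic number of excursions.} Let $\Xi_n$ be the contribution of excursion $n$ to $x_m$. The signs $\chi_n$, $n\ge1$, are symmetric and independent of each other and of the lengths. So $\E\cos x_m=\E\prod_{n\ge0}\cos\Xi_n$.

By Lemmas~\ref{lem:thaler} and~\ref{lem:sums}(b), $\max_{n\le m+1}|s_n-\bt n|\le M$ outside an event of probability $C(mM^{-\alpha}+M^{1-\alpha})\le CM/m$. Off this exceptional event we compare the product with $\prod_{n=1}^N(1-\zeta_n)$, factor by factor.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For $n=0$, we have $\E(1-\cos\Xi_0)\le C\E\min\{1,\eps s_1\}\le C\eps^{\alpha-1}\le CM/m$.
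\item If $n\ge1$ and $\bt n<m-2M$, the excursion ends by time $m$, and its weights are within $CM/m$ of $\omega_n$. The two factors differ by at most $C\min\{1,\eps\tau_n\}\,\eps\tau_nM/m$, which has mean $O(M/m^2)$.
\item There are $O(M)$ indices with $|\bt n-m|\le2M$. For each of them, the factors are within $C\min\{1,\eps\tau_n\}^2$ of $1$, and this has mean $O(1/m)$.
\item If $\bt n>m+2M$, then $\Xi_n=0$ and $n>N$.
\end{itemize}
Thus $\E\cos x_m=\E\Theta_N+O(M/m)$, where $\Theta_n=\prod_{j=1}^n(1-\zeta_j)$.

\emph{Step 2: factorization.} Let $\bar\zeta_n=\E(1-\cos(\eps\omega_nV))$. By Lemma~\ref{lem:gen} with $\varphi=1-\cos$, uniformly in $n\le N$,
\[
\bar\zeta_n=\frac\bt m\,\omega_n^\alpha+\frac\Sigma2\,\eps^2\omega_n^2+o(\eps^2)=O(1/m).
\]
Write $\Theta_{n-1}=1-\sum_{j<n}\Theta_{j-1}\zeta_j$, and apply \eqref{eq:mix} to each term. Since $|\Theta_j|\le1$, we get
\[
\big|\E[\Theta_{n-1}(\zeta_n-\bar\zeta_n)]\big|\le C(e^{-cn}m^{-1}+m^{-2}).
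\]
Therefore $\E\Theta_N=\prod_{n\le N}(1-\bar\zeta_n)+O(1/m)$. Evaluating the Riemann sums,
\[
\E\cos x_m=\E\cos X_1\cdot\Big(1-\frac{\Sigma\,m\eps^2}{2\bt}\int_0^1e^{-2s}\,\ds s\Big)+o(m\eps^2).
\]
Since $m\eps^2=m^{-(2-\alpha)/\alpha}$, and $\Sigma\ne0$ by Lemma~\ref{lem:sigma}, the proof is complete. \qed

\end{document}
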